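# Parallel Voting Learns Interactions That the Sequential Decision Tree Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parallel Voting Decision Tree (PV-Tree) of Meng et al. was designed as a cheap approximation of the sequential greedy tree. We ask whether it can be more accurate than the tree it approximates, and show that it can need exponentially less data. On $d$ uniform binary attributes, PV-Tree with polynomially many machines learns every binary target that depends on a fixed number of attributes, although it computes only single-attribute gains. For a parity of $\ell\ge2$ attributes and a fixed local sample size, its sample complexity is $d^{2\ell-1}$ up to a logarithmic factor, while the sequential tree needs $e^{\Omega(d)}$ samples. For XOR we find sharp thresholds at the root. The vote favors the two relevant attributes when each machine holds fewer than about $\log_{5/4}d$ samples, and it turns against them past this size. The total amount of data needed is smallest when each machine holds exactly four samples.

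## 1 Introduction

A greedy decision tree splits each node on the attribute that is most informative by itself. It therefore overlooks attributes that matter only jointly, such as those of a parity. Tan, Klusowski and Balasubramanian [2] proved that on $d$ uniform binary attributes, greedy trees need $e^{\Omega(d)}$ samples for every sparse target that lacks the merged-staircase property. Known remedies fall into two categories.

*Changing the selection rule*: Blanc et al. [3] score an attribute by its noisy influence, which is computed from higher-order Fourier coefficients. Relief [4] scores attributes by comparing neighboring examples. Both use several attributes at once to compute a score.

*Changing the distribution*: Ordinary gains reveal the relevant attributes under smoothed product distributions [5], and skewing simulates biased distributions by reweighting the data [6].

PV-Tree [1] does neither. Its machines vote for their $k$ best attributes by local gain, and pooled gains then decide among the $2k$ most popular ones. Meng et al. show that this reproduces the best greedy choice when local samples are large and gains are separated. A later analysis of top-$k$ voting for sparse Gaussian means [7] allows individual voters to be unreliable, but it also requires a marginal signal. Meng et al. further suggest that a fixed amount of data should have a most accurate number of machines. If voting only approximated the greedy choice, a single machine would always be a best choice.

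In this paper, we ask whether the vote can learn something that the pooled gains cannot. The answer is yes. Consider $Y=X_1X_2$ and a machine with two differently labeled samples. Exactly one of $X_1,X_2$ separates them, so these two attributes never compete for that machine's vote. Two irrelevant attributes do compete. Thus $X_1$ and $X_2$ are elected slightly more often, even though all local gains have the same distribution.

We compute this advantage for every sparse target, and prove that it lets PV-Tree learn the whole target. This holds even when the machines start with large samples, because tree growth eventually makes the local samples small. For parities and fixed local sample size, we prove a lower bound with the same exponent. For XOR, we find where the advantage changes sign and which number of machines is best.

The two-sample vote resembles Relief, and its expectation has the form of the criterion in [3] with different weights. Selection bias caused by correlated attributes has been studied for random forests [8]. Here the attributes are independent, and the labels create the dependence among their gains.

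## 2 Decision Tree

Let $X$ be uniform on $\{-1,1\}^d$ and let $Y\in\{-1,1\}$. The target $f(x)=\mathbb E[Y\mid X=x]$ is non-constant and depends only on a set $J$ of $r$ attributes. Attributes in $J$ are *relevant* and the others are *irrelevant*. Write $\hat f(S)=\mathbb E[Y\prod_{i\in S}X_i]$.

A node $v$ of depth $t$ is a subcube in which $t$ attributes are fixed and the others are *free*. The restriction of $f$ to $v$ is $f_v$.

**Definition 2.1.** The *order* of a non-constant function is the smallest size of a non-empty set with non-zero Fourier coefficient. The members of such smallest sets are its *leading* attributes. We write $\ell(f)\le r$ for the largest order of a non-constant restriction of $f$, including $f$ itself.

The *gain* of attribute $j$ on a sample is the empirical reduction in the entropy of $Y$ obtained by splitting on $X_j$. Section 4 holds equally for variance gain. The *column* of $j$ is its vector of values on the sample, and negating a column does not change its gain.

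If the sample is empty or its labels are all equal, every gain is zero. Otherwise the largest possible gain is attained exactly by the label vector and its negation. We call these columns *perfect*.

## 3 PV-Tree

Each of $M$ machines holds $n$ independent samples, and $N=Mn$. At a node, PV-Tree [1] uses the samples in that node as follows.

*Local Voting*: Each machine votes for the $k$ free attributes with the largest gains on its own samples.

*Global Voting*: The $2k$ free attributes with the most votes form a shortlist.

*Best Attribute Identification*: The node is split on the shortlisted attribute with the largest gain on the pooled samples.

Tie-breaking and stopping are left unspecified in [1]. We break all ties by independent uniform random priorities. Every node containing data is split until a depth limit is reached, and a leaf predicts its pooled majority label. The same data are used at all levels. For $M=1$, this is the sequential greedy tree.

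Let $q_j$ be the probability that one machine votes for $j$. Let $q_0$ be its common value for the free irrelevant attributes. We call $\Delta_j=q_j-q_0$ the *advantage* of $j$.

Throughout, $f$ and $k$ are fixed and $d\to\infty$. Positive constants $c,C$ may depend on fixed parameters.

## 4 Theoretical Analysis

We first compute the advantage. All proofs are in the appendices.

**Theorem 4.1.** *For $n\ge2$ and $j\in J$, the advantage at the root is*
$$
\Delta_j=k\sum_{S:\ j\in S\subseteq J}\frac{\kappa_n(S)}{|S|\binom{d-1}{|S|}}+O\big(2^{rn}e^{-d/2^n}\big),
$$
*uniformly in $n$. The numbers $\kappa_n(S)$ do not depend on $d$ or $k$, satisfy $|\kappa_n(S)|\le2^{rn}$, and have the following properties.*

1. *$\kappa_2(S)=\hat f(S)^2/2$.*
2. *If $|S|$ is at most the order of $f$, then $\kappa_n(S)>0$ when $\hat f(S)\ne0$, and $\kappa_n(S)=0$ otherwise.*

Thus small local samples favor the leading attributes, whatever the order of the interaction. This leads to our main result.

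**Theorem 4.2.** *Let $\ell=\ell(f)$ and $\varepsilon>0$. There are constants $L,C$ such that, whenever*
$$
2\le n\le2^{d^{1/8}}\qquad\text{and}\qquad M\ge C\,d^{2\ell-1}\ln d\,\ln n,
$$
*PV-Tree with depth limit $\lceil\log_2n\rceil+L$ has expected classification error at most the Bayes error plus $\varepsilon+o(1)$. For $k=1$ one may take $L=r$, and the tree is then Bayes optimal with probability $1-o(1)$.*

The proof has two parts. (1) Below depth $\log_2n$, machines hold few samples per node, and leading attributes outvote all irrelevant ones. This suffices for $k=1$. (2) For larger $k$, the shortlist may also contain irrelevant attributes, which the pooled gain cannot tell from the leading ones. We show that every two levels still contain a relevant split with constant probability.

The parameters play the following roles.

1. *Size of local training data $n$:* Two samples per machine suffice. A larger $n$ only postpones the depth at which our guarantee begins.

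2. *Input dimension $d$:* An interaction of order $\ell$ has advantage of order $d^{-\ell}$, while one vote has variance of order $1/d$. This explains the exponent $2\ell-1$.

3. *Number of machines $M$:* This is the essential resource. By the next theorem, $\sqrt d$ machines cannot learn a parity from any polynomial amount of data.

4. *Voting size $k$:* Every fixed value works, so each machine sends a constant number of indices and histograms per node.

For comparison, we prove two lower bounds.

**Theorem 4.3.** *Let $Y$ be the parity of $\ell\ge2$ attributes, and let the depth limit be arbitrary.*

1. *For all $n$ and $M$, the expected error of PV-Tree is at least $\frac12-CM\ln(Nd)/d$.*
2. *If $n$ is fixed and $M=o(d^{2\ell-1})$, the expected error is at least $\frac12-o(1)$.*

For $M=1$, part 1 recovers the exponential lower bound of [2] for parities. Hence on the same $Cd^{2\ell-1}\ln d$ samples, the sequential tree is asymptotically no better than guessing, while PV-Tree with $n=2$ and $k=1$ is exact. Part 2 shows that the exponent in Theorem 4.2 cannot be improved.

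## 5 Sharp Thresholds for XOR

Let $Y=X_1X_2$ and $k=1$, and use information gain. As in the analysis of [1], we consider a single node. We say that the root *succeeds* if it splits on $X_1$ or $X_2$. Put
$$
\kappa_n=1-2^{1-n},\qquad n^*=\log_{5/4}d,\qquad M^*=2d^3\ln d .
$$

### 5.1 On Different Sizes of Local Data

**Theorem 5.1.** *Fix $0<\varepsilon<1/2$.*

1. *If $2\le n\le(1-\varepsilon)n^*$, then $\Delta_1=(\kappa_n+o(1))/d^2$. The success probability tends to $1$ if $M\ge(1+\varepsilon)M^*/\kappa_n^2$, and to $0$ if $M\le(1-\varepsilon)M^*/\kappa_n^2$.*
2. *If $(1+\varepsilon)n^*\le n\le n^*/\varepsilon$ and $d$ is large, then $\Delta_1<0$. The success probability is at most $4/(d-1)$ for every $M$.*
3. *For every $n=n(d)$, the success probability tends to $0$ if $M\le(1-\varepsilon)M^*$.*

Giving every machine more data can therefore turn success into failure. The constant $5/4$ appears because the empirical gains of $X_1$ and $X_2$ can never both exceed $\log_2(5/4)$. When the best irrelevant gain is above this level, the two attributes almost never take a vote from each other. When it falls below, they tend to be strong together and they split their vote.

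### 5.2 On Different Numbers of Machines

We can now identify, for this problem, the optimal number of machines anticipated in [1].

**Corollary 5.2.** *Suppose $(\gamma+o(1))d^3\ln d$ samples are divided among machines holding $n$ samples each, where $512/49<\gamma<32/3$. The success probability tends to $1$ for $n=4$, and to $0$ for every choice $n=n(d)\ne4$. If $\gamma<512/49$, it tends to $0$ for every choice.*

*Proof.* For $n=2,3,4,5$, the threshold for $\gamma$ is $2n/\kappa_n^2$. Its values are $16$, $32/3$, $512/49$ and $512/45$. For $n\ge6$, part 3 applies because $\gamma/6<2$. For $n=1$, all votes are uniform. ∎

## 6 Conclusions

The vote counts of PV-Tree contain information about interactions that the pooled single-attribute gains lack. With enough machines, this removes the exponential barrier for greedy trees.

The results concern uniform binary attributes, binary labels and random tie-breaking, with no minimum local sample size or minimum gain. They describe what PV-Tree does and do not make it competitive with dedicated algorithms for sparse targets. The matching lower bound for whole trees is proved only for fixed $n$, and the sharp constants only at the root.

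## 7 Appendices

We draw tie-breaking priorities for all subcubes in advance. Votes are then defined at every node, whether or not the tree visits it.

### 7.1 Theorem 4.1 and its Proof

Consider one machine. Let $E$ be the event that its labels are not all equal. Outside $E$, its ballot is uniform and contributes no advantage.

Let $A_i$ indicate that column $i$ equals the label vector up to sign. Put $\alpha=2^{1-n}$ and $\xi_i=A_i/\alpha-1$, and define
$$
\kappa_n(S)=(-1)^{|S|-1}\,\mathbb E\Big[1_E\prod_{i\in S}\xi_i\Big].
$$
Since $|\xi_i|\le1/\alpha$, we have $|\kappa_n(S)|\le2^{rn}$.

*Step 1: the expansion.* Fix an irrelevant attribute, called $0$, and let $B$ be the sum of $A_i$ over the other irrelevant attributes. Then $A_0\sim\mathrm{Bernoulli}(\alpha)$ and $B\sim\mathrm{Bin}(d-r-1,\alpha)$. They are independent of each other and of the labels and relevant columns.

On $E\cap\{B\ge k\}$, the ballot is a uniform $k$-subset of the perfect attributes. Therefore
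$$
\Delta_j=k\,\mathbb E\left[\frac{1_E\,(A_j-A_0)}{1+B+\sum_{i\in J\setminus\{j\}}A_i}\right]+O(P(B<k)).
$$
Moreover, $P(B<k)\le2^k\,\mathbb E2^{-B}\le Ce^{-d/2^n}$.

Average over $A_0$, which replaces $A_j-A_0$ by $\alpha\xi_j$. As in Owen's formula for the Shapley value [9], write the reciprocal of the denominator as
$$
\int_0^1(1-t)^B\prod_{i\in J\setminus\{j\}}(1-tA_i)\,dt .
$$
With $u=\alpha t$, we have $\mathbb E(1-t)^B=(1-u)^{d-r-1}$ and $1-tA_i=(1-u)-u\xi_i$. Expanding the product shows that the expectation above equals
$$
\sum_{S:\ j\in S\subseteq J}\kappa_n(S)\int_0^\alpha u^{|S|-1}(1-u)^{d-|S|-1}\,du .
$$
Extending an integral to $[0,1]$ changes it by at most $(1-\alpha)^{d-r-1}$ and gives $1/\big(|S|\binom{d-1}{|S|}\big)$. This proves the expansion.

*Step 2: two samples.* For samples $(X,Y)$ and $(X',Y')$, we have $\xi_i=-X_iX_i'$ on $E$, and $1_E=(1-YY')/2$. Hence $\kappa_2(S)=\hat f(S)^2/2$.

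*Step 3: the sign.* Let $s=|S|$ be at most the order of $f$. For every proper subset $T\subset S$, the vector $X_T$ is independent of $Y$. Expanding the product of the $\xi_i$ therefore gives
$$
(-1)^{s-1}\kappa_n(S)=\alpha^{-s}P(E,\ A_i=1\text{ for all }i\in S)-P(E).
$$
Put $p=P(Y=1)$ and $p'=1-p$, both of which are positive. Let $\beta=\hat f(S)/2$ and $\psi(a,b)=(a+b)^n-a^n-b^n$. Then $P(E)=\psi(p,p')$ and $P(Y=1\mid X_S)=p+\beta\prod_{i\in S}X_i$.

If column $i$ is $\sigma_i$ times the label vector for each $i\in S$, then a sample with label $y$ has $\prod_{i\in S}X_i=\sigma y^s$, where $\sigma=\prod_i\sigma_i$. Summing over these signs and over non-constant label vectors gives
$$
(-1)^{s-1}\kappa_n(S)=\frac12\sum_{\sigma=\pm1}\psi\big(p+\sigma\beta,\ p'+(-1)^{s-1}\sigma\beta\big)-\psi(p,p').
$$
This is zero when $\beta=0$. Suppose $\beta\ne0$.

For odd $s$, the polynomial $z\mapsto\psi(p+z,p'+z)$ has non-negative coefficients and a positive quadratic coefficient. The right side is then positive.

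For even $s$, the function $z\mapsto\psi(p+z,p'-z)=1-(p+z)^n-(p'-z)^n$ is strictly concave on $[-p,p']$. The right side is then negative.

In both cases $\kappa_n(S)>0$. ∎

We record the form used below. Suppose $v$ has depth $t\le d/2$ and $f_v$ has order $s$. Condition on a machine having $m$ samples in $v$. Applying the theorem to $f_v$, together with $e^{-x}\le Cx^{-r-1}$, shows that the conditional advantage of a free $j\in J$ is
$$
a_j(m)(d-t)^{-s}+O(K^md^{-s-1}),\qquad K=2^{2r+1}. \tag{1}
$$
Here $0\le a_j(m)\le CK^m$, and $a_j(2)>0$ if $j$ is leading. For $m\le1$ the advantage is zero. The constants are uniform because $f$ has finitely many restrictions.

### 7.2 A Lemma on Global Voting

The next lemma lets us handle the reuse of data across levels.

**Lemma 7.1.** *Fix $\lambda_0$. Let $\mathcal V$ consist of the nodes whose depth $t$ satisfies $t\le d^{1/7}$ and $n2^{-t}\le\lambda_0$. Suppose that $M\ge d^2$ or that $n$ is fixed. With probability $1-o(1)$ over the data, every $v\in\mathcal V$ and every free $j$ satisfy*
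$$
P(\text{fewer than }2k\text{ irrelevant attributes rank above }j\text{ in the global vote at }v\mid\text{data})
\le Cd^{-1/4}+C|\Delta_j|\sqrt{Md},
$$
*where $\Delta_j$ is the advantage at $v$.*

*Proof.* Put $\Lambda=d^{1/6}$. There are $e^{o(\Lambda)}$ pairs $(v,j)$. Let $\pi_{ij}$ be the probability, given the data, that machine $i$ votes for $j$ at $v$. Then $\mathbb E\pi_{ij}=q_j$.

Let $m\sim\mathrm{Bin}(n,2^{-t})$ be that machine's sample size in $v$. Let $B$ count the other free irrelevant columns identical to column $j$. Given $m$, it is binomial with at least $d/2$ trials and parameter $2^{-m}$. Since $\pi_{ij}\le k/(1+B)$,
$$
\mathbb E\pi_{ij}^2\le C\,\mathbb E4^m/d^2\le C/d^2 .
$$
Empty samples and samples with equal labels give $q_j\ge(k/d)\,\mathbb E2^{-m}\ge c/d$.

If $M\ge d^2$, Bernstein's inequality and a union bound show that, with probability $1-o(1)$, all pairs $(v,j)$ satisfy
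$$
\Big|\sum_i\pi_{ij}-Mq_j\Big|\le C\Big(\frac{\sqrt{M\Lambda}}d+\Lambda\Big),\qquad
\sum_i\pi_{ij}^2\le C\Big(\frac M{d^2}+\Lambda\Big).
$$
If $n$ is fixed and $M<d^2$, then $\pi_{ij}\le C/d$ except with probability $e^{-cd}$. This bound therefore holds for all $i,v,j$ with probability $1-o(1)$. Hoeffding's inequality for $\min(\pi_{ij},C/d)$ then gives $|\sum_i\pi_{ij}-Mq_j|\le C\sqrt{M\Lambda}/d$ for all $(v,j)$.

A sum of independent $\mathrm{Bernoulli}(p_i)$ variables is within total variation distance $\sum p_i^2/\sum p_i$ of the Poisson law with the same mean [10]. Two Poisson laws with means $a,b$ are within distance $|\sqrt a-\sqrt b|$. In both cases above, the conditional law of the vote count $V_j$ is therefore within
$$
Cd^{-1/3}+C|\Delta_j|\sqrt{Md} \tag{2}
$$
of $\mathrm{Poisson}(Mq_0)$.

The global vote ranks attributes by $V_j+U_j$, with independent uniform $U_j\in(0,1)$. Choose $z$ so that $\mathrm{Poisson}(Mq_0)+U$ exceeds $z$ with probability $d^{-1/4}$. By (2), each free irrelevant attribute exceeds $z$ with conditional probability $(1+o(1))d^{-1/4}$.

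Given the data, each ballot is a fixed set together with a uniform subset, of fixed size, of one tie class. The indicators of such a subset are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables [11]. Hence the events $\{V_j+U_j>z\}$ have non-positive pairwise covariances.

By Chebyshev's inequality, at least $2k$ irrelevant attributes exceed $z$, except with probability $O(d^{-3/4})$. When they do, the event in the lemma requires $V_j+U_j>z$. Applying (2) to $j$ finishes the proof. ∎

### 7.3 Theorem 4.2 and its Proof

Put $h=\lceil\log_2n\rceil$. Call a node *deep* if its depth $t$ lies in $[h,h+L]$. A machine's sample size $m$ in such a node is binomial with mean $\lambda=n2^{-t}\in[2^{-L-1},1]$.

*Step 1: leading attributes win the vote.* We have $P(m=2)\ge\lambda^2/(4e)$ and $\mathbb EK^m\le e^K$. Averaging (1) shows that every leading attribute at a deep node has $\Delta_j\ge cd^{-\ell}$.

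The difference between its vote indicator and that of an irrelevant attribute has mean $\Delta_j$ and second moment at most $\Delta_j+2q_0\le\Delta_j+4k/d$. By Bernstein's inequality, the sum over machines is non-positive with probability at most $\exp(-cMd^{1-2\ell})$.

There are at most $(2d+1)^{h+L}$ deep nodes. Choose the constant in the theorem large enough, depending on $L$. Then, with probability $1-o(1)$, all deep nodes have the following properties.

- (a) Every leading attribute receives more votes than every irrelevant attribute.
- (b) If $f_v$ has order one, every leading attribute has larger pooled gain than every irrelevant attribute.
- (c) If $f_v$ is constant, the pooled majority label is Bayes optimal.

For (b) and (c), Chernoff bounds show that the node is non-empty and that its pooled frequencies of $(X_j,Y)$ are within any fixed tolerance of their true values, except with probability $Ce^{-cM}$. One tolerance suffices for all restrictions of $f$.

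*Step 2: the case $k=1$.* For any $k$, properties (a) and (b) force a relevant split at a deep node of order one. Indeed, if an irrelevant attribute is shortlisted, so is a leading one.

A node of higher order has at least two leading attributes. For $k=1$, property (a) then excludes all irrelevant attributes from the shortlist. Thus every deep node with non-constant target is split on an attribute of $J$. After $r$ levels, the target is constant on every leaf, and (c) completes this case.

*Step 3: good attributes, for general $k$.* If $\ell=1$, Step 2 already applies. Assume $\ell\ge2$, so that $M\ge d^3$. In this step, $c$ and $C$ do not depend on $L$.

Fix a deep node $v$ of order at least two, and a leading attribute $a$ chosen as a function of $f_v$. Let $\nu=M\lambda$ be the expected pooled sample size. Call a free irrelevant attribute $j$ *good at $v$* if

- its pooled gain at $v$ is less than $1/\nu$, and
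- in both children obtained by splitting on $j$, the pooled gain of $a$ exceeds $2/\nu$.

Let $T_v$ be the $2k$ highest-ranked irrelevant attributes in the global vote. We claim that, for some $\theta>0$ independent of $L$, the data satisfy with probability $1-o(1)$
$$
P(\text{all members of }T_v\text{ are good at }v\mid\text{data})\ge\theta
\quad\text{for every such }v. \tag{3}
$$

Generate each free irrelevant column $j$ on machine $i$ as an independent uniform sign $\sigma_{ij}$ times a uniform base column. Let $\mathcal G$ denote everything generating the data except these signs. Local gains do not depend on the signs, so the law of $T_v$ given the data is determined by $\mathcal G$. Given $\mathcal G$, different attributes are good independently.

Let $m_i$ be the sample size of machine $i$ in $v$. Except with probability $e^{-d^{1/5}}$, the following two conditions hold:

- $\sum_im_i^3\le6\nu$.
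- For each $(x,y)\in\{-1,1\}^2$, at least $c\nu$ machines have exactly one sample in $v$, and it has $(X_a,Y)=(x,y)$.

For the first, use $\mathbb Em_i^3\le5\lambda$, truncate $m_i$ at $M^{1/12}$ using $\mathbb Ee^{m_i}\le e^{e-1}$, and apply Hoeffding's inequality. The second is a Chernoff bound, since $P(m_i=1)\ge\lambda/e$ and $X_a$ is independent of the non-degenerate label in $v$.

Condition on a value of $\mathcal G$ satisfying both. The pooled counts $N_{xy}$ of $(X_a,Y)$, and their sum $N_v$, lie between $c\nu$ and $C\nu$. Let $W_{xy}$ be the sum of $X_j$ over the samples in cell $(x,y)$. Then
$$
W=\sum_i\sigma_{ij}w_i
$$
for fixed vectors $w_i\in\mathbb R^4$ with $\|w_i\|\le m_i$.

The covariance of $W/\sqrt\nu$ lies between $cI$ and $CI$, with the lower bound coming from the one-sample machines. The sum of third absolute moments is $O(\nu^{-1/2})$. By the multivariate Lyapunov central limit theorem, $W/\sqrt\nu$ falls in any fixed ball with probability bounded below.

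For a $2\times2$ table with entries between $c\nu$ and $C\nu$, the gain is within constant factors of $\det^2/\nu^4$. For entropy, this follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$. For variance, it follows from the definition.

Suppose $W/\sqrt\nu$ is within distance $\eta$ of the vector $(\tau xy)_{x,y}$. In the table of $(X_j,Y)$, the terms $\tau xy$ cancel on summing over $x$, so its determinant is $O(\eta\nu^{3/2})$. The first requirement for goodness thus holds for small $\eta$.

The tables of $(X_a,Y)$ in the children are $(N_{xy}\pm W_{xy})/2$. Four times their determinants equal
$$
\det(N_{xy})\pm\tau\sqrt\nu\,N_v+O(\eta\nu^{3/2})+O_\tau(\nu).
$$
The second requirement holds if both have absolute value at least $A\nu^{3/2}$, for a suitable constant $A$. If $|\det(N_{xy})|\ge2A\nu^{3/2}$, take $\tau=0$. Otherwise take a constant $\tau$ with $\tau N_v\ge4A\nu$. In either case, $j$ is good with conditional probability at least some $c_0>0$.

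The left side of (3) is a function of the independent goodness indicators, and its mean given $\mathcal G$ is at least $c_0^{2k}$. Changing indicator $j$ changes it by at most $p_j=P(j\in T_v\mid\mathcal G)$. We have $\sum_jp_j=2k$. By Lemma 7.1, we may assume $p_j\le Cd^{-1/4}$ at all deep nodes, and at each node this condition depends only on its $\mathcal G$.

McDiarmid's inequality now gives (3) at $v$, with $\theta=c_0^{2k}/2$, except with probability $e^{-cd^{1/4}}$. A union bound over deep nodes proves the claim.

*Step 4: following a test point.* Fix data satisfying (3) and a test point. Divide the splits at depths $h,\dots,h+L-1$ on its path into consecutive pairs. Call a pair *successful* if $T_v$ consists of good attributes at each of its nodes of order at least two. Priorities at different nodes are independent, so each pair is successful with probability at least $\theta^2$ given the past.

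Under (a) and (b), a successful pair starting at a node with non-constant target contains a relevant split. To see this, suppose its first split is irrelevant. The node then has order at least two, and the chosen attribute is good.

In the child, the target is unchanged and the expected sample size is $\nu/2$. The gain of $a$ exceeds $2/\nu$, while every shortlisted irrelevant attribute has gain below $2/\nu$. Attribute $a$ is shortlisted whenever an irrelevant attribute is. Hence the second split is relevant.

By (c), the expected excess error is at most
$$
P\big(\mathrm{Bin}(\lfloor L/2\rfloor,\theta^2)<r\big)+o(1).
$$
Choose $L$ so that the first term is at most $\varepsilon$. ∎

### 7.4 Theorem 4.3 and its Proof

Put $D=\lceil\log_2(Nd)\rceil$. The tree has at most $N$ non-empty nodes of depth $D$, so an independent test point reaches one with probability at most $1/d$. A leaf that fixes no relevant attribute has conditional error $1/2$. It therefore suffices to bound the probability of a relevant split in the first $D$ levels of the test point's path.

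*Part 1.* We use a coupling and symmetry argument in the spirit of [2]. Assume $D\le d/2$, since otherwise the claim is trivial. For $j\in J$, let run $j$ use the same data and priorities, but offer it only $j$ and the irrelevant attributes. These $d-\ell+1$ attributes are jointly independent of the labels and are exchangeable.

Along the path in this run, at most $(M+2)kD$ attributes receive a vote or are shortlisted. The probability that $j$ is among them is at most $(M+2)kD/(d-\ell+1)$.

Suppose this happens for no $j\in J$. At a node common to all runs, each relevant attribute ranks below $k$ irrelevant ones on every machine. Thus all runs, including the original one, have the same ballots. Each relevant attribute also ranks below $2k$ irrelevant ones globally, so the shortlists and the splits agree. By induction, the original path has no relevant split. A union bound over $J$ proves part 1.

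*Part 2.* Here $D=O(\ln d)$. At a node of depth $t$ with no relevant attribute fixed, $P(m\ge2)\le n^24^{-t}$. Thus (1) gives $|\Delta_j|\le C4^{-t}d^{-\ell}$.

Apply Lemma 7.1 with $\lambda_0=n$. Given the data and the test point, reaching a node is independent of the priorities at that node. The probability that the path has a relevant split is therefore at most
$$
o(1)+C\sum_{t<D}\Big(d^{-1/4}+4^{-t}\sqrt{M/d^{2\ell-1}}\Big)=o(1).\qquad\blacksquare
$$

### 7.5 Theorem 5.1 and its Proof

Entropies are measured in bits, and $H(b)$ is the binary entropy function.

*Step 1: an identity.* Let $\rho/\binom d2$ be the probability that attributes $1$ and $2$ both rank above all irrelevant attributes on one machine. Each does so individually with probability $1/(d-1)$, by exchangeability. Hence $2q_1=2/(d-1)-\rho/\binom d2$. Since $2q_1+(d-2)q_0=1$,
$$
\Delta_1=\frac{1-\rho}{(d-1)(d-2)}. \tag{4}
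$$

*Step 2: the two gains cannot both be large.* Define $g(b)=H(b/2)-b$. This function is concave, with maximum $g(2/5)=\log_2(5/4)$. Suppose the minority label has empirical frequency $b\in(0,1/2]$. We claim that one of attributes $1,2$ has gain at most $g(b)$.

If the empirical means of $X_1$ in the classes $Y=1$ and $Y=-1$ are $(x,y)$, those of $X_2$ are $(x,-y)$. After negating a column if necessary, one of these pairs lies in $[0,1]^2$. Mutual information is convex in this pair. Its values at the corners are $0$, $0$, $g(b)$ and $g(1-b)$. Finally, $g(b)-g(1-b)$ is concave on $[0,1/2]$ and vanishes at both ends. This proves the claim.

For a label vector with $s$ minority labels, let $u_s$ be the probability that a uniform column has gain greater than $g(s/n)$. By the claim and exchangeability, both relevant attributes come first with conditional probability at most $2(1-u_s)^{d-1}/(d-1)$. Constant label vectors contribute exactly $2^{1-n}$ to $\rho$. Therefore
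$$
0\le\rho-2^{1-n}\le\sum_{1\le s\le n/2}2^{1-n}\binom ns\,d(1-u_s)^{d-1}. \tag{5}
$$

*Step 3: below $n^*$.* We show that the right side of (5) is $o(1)$. For bounded $n$, this follows from $u_s\ge2^{-n}$. By passing to subsequences, we may thus assume $n\to\infty$. Write $b=s/n$, and note that $d(1-u)^{d-1}\le1/u$.

First let $b\le1/100$. Consider columns equal to $-1$ on all minority samples and on exactly $2s$ others. Their gain is at least $H(b)-3b$. This exceeds $g(b)$, because $H(b)-H(b/2)\ge(b/2)\log_299>2b$. The corresponding term of (5) is therefore at most
$$
2\binom ns\Big/\binom{n-s}{2s}\le2(12s/n)^s .
$$
These terms sum to $o(1)$ by dominated convergence.

Now let $b\ge1/100$, and put $\mu=\min(2b,1/2)$. A binary variable that equals $-1$ with probability $\mu$, including on the whole minority class, has information $H(b)-\mu H(b/\mu)$ about the label. This exceeds $g(b)$:

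- On $[0,1/4]$, the difference is $H(b)-H(b/2)-b$. It is concave, vanishes at $0$, and exceeds $0.017$ at $1/4$.
- On $[1/4,1/2]$, the difference increases, because $H(b)-H(2b)/2$ has derivative at least $1$ and $g'(b)<1$.

Mix this joint law with the product of its marginals until its information is just above $g(b)$. Then round to an empirical table with the given label counts. At least $(n+1)^{-2}2^{nH(\text{column}\mid\text{label})}$ columns have a given table. Hence, uniformly for $b\in[1/100,1/2]$,
$$
u_s\ge2^{n(F(b)-1-o(1))},\qquad F(b)=H(\min(2b,1/2))-g(b).
$$

On $(0,1/4)$,
$$
b\ln2\cdot(F-H)''(b)=-\frac2{1-2b}+\frac1{2-b}+\frac1{1-b}<0,
$$
so both $F-H$ and $F$ are concave there. Also $F(0)=0$, and
$$
F(0.18)>0.686>H(0.18)>0.680>\log_2(8/5).
$$
For $b\ge1/4$ we have $F(b)=1-g(b)\ge\log_2(8/5)$. It follows that $F>H$ on $(0,0.18]$ and that $F\ge\log_2(8/5)$ on $[0.18,1/2]$.

For $1/100\le b\le0.18$, each term of (5) is at most $2^{n(H(b)-F(b)+o(1))}$, which is exponentially small. For $b\ge0.18$,
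$$
u_s\ge(4/5)^{n(1+o(1))}\ge d^{-1+\varepsilon/2},
$$
so these terms sum to at most $2d\exp(-d^{\varepsilon/2}/2)$. Thus $\rho=2^{1-n}+o(1)$, and (4) gives $\Delta_1=(\kappa_n+o(1))/d^2$.

*Step 4: above $n^*$.* Now $R=(\log_2d)/n$ lies in a compact subinterval of $(0,\log_2(5/4))$. List a law $Q$ of $(X_1,X_2)$ in the order $++,+-,-+,--$. Consider the continuous path of laws consisting of
$$
\Big(\tfrac{1+a}4,\tfrac14,\tfrac14,\tfrac{1-a}4\Big),\quad 0\le a\le1,
\qquad\text{followed by}\qquad
\Big(1-b,\tfrac b2,\tfrac b2,0\Big),\quad \tfrac12\ge b\ge\tfrac25 .
$$
Both attributes have the same information $I(Q)$ about $X_1X_2$, and $I(Q)$ runs from $0$ to $\log_2(5/4)$. Let $\mathrm{KL}(Q)$ be the divergence of $Q$ from the uniform law.

On the first part of the path, $2I(Q)-\mathrm{KL}(Q)$ equals the mutual information of $X_1$ and $X_2$, which is positive for $a>0$. On the second part, it equals $2g(b)+H(b)+b-2$. This is concave, and its endpoint values exceed $0.12$ and $0.014$.

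By compactness, there is a fixed $\eta>0$ such that every $R$ in our range has a law $Q$ with
$$
I(Q)=R+\eta,\qquad \mathrm{KL}(Q)\le2R-\eta .
$$
With probability $2^{-n(\mathrm{KL}(Q)+o(1))}$, the machine's empirical law is a given rounding of $Q$. Both relevant gains then exceed $R+\eta/2$.

Given the labels, an irrelevant column reaches that gain with probability at most $(n+1)^22^{-n(R+\eta/2)}=o(1/d)$, by counting tables. Hence $\rho\ge2^{n(\eta-o(1))}\to\infty$, and (4) gives $\Delta_1<0$.

*Step 5: counting votes.* Let $\kappa\in[1/2,1]$. Suppose first that $\Delta_1=(\kappa+o(1))/d^2$ and $M\ge(1+\varepsilon)M^*/\kappa^2$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all irrelevant counts are below
$$
Mq_0+\sqrt{(2+\varepsilon)(M/d)\ln d}.
$$
Each relevant count has variance $O(M/d)$ and mean at least $Mq_0+\sqrt{(2+2\varepsilon-o(1))(M/d)\ln d}$. By Chebyshev's inequality, the shortlist is $\{1,2\}$ with probability $1-o(1)$.

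For the failure statements, delete all votes for attribute $2$ and condition on the number $M'\le M$ of remaining votes. Each goes to attribute $1$ with probability $1/(d-1)+\delta$, where $\delta=(1+o(1))\Delta_1$. Otherwise it is uniform over the irrelevant attributes.

If attribute $1$ is shortlisted, it is among the top two in this reduced election. That event has probability $2/(d-1)$ when $\delta=0$. Its probability is non-decreasing in $\delta$, as one sees by converting other votes into votes for $1$. Together with Step 4 and symmetry between the two attributes, this proves part 2.

Finally, suppose $\Delta_1\le(\kappa+o(1))/d^2$ and $M\le(1-\varepsilon)M^*/\kappa^2$. By monotonicity, we may take $\delta=(\kappa+o(1))/d^2$. Under this law, the natural log-likelihood ratio of the reduced votes against $\delta=0$ has mean
$$
(1+o(1))M'd\delta^2/2\le(1-\varepsilon+o(1))\ln d
$$
and variance $O(\ln d)$. The likelihood ratio is thus at most $d^{1-\varepsilon/2}$ with probability $1-o(1)$. Attribute $1$ is therefore shortlisted with probability at most
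$$
o(1)+2d^{1-\varepsilon/2}/(d-1)=o(1),
$$
and the same holds for attribute $2$.

Taking $\kappa=\kappa_n$ completes part 1. Taking $\kappa=1$, which (4) allows for every $n$, proves part 3. ∎
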